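# Using Random Populations to Understand When Fairness Regularizers Become Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a fairness regularizer to a loss changes which decisions are optimal. Finocchiaro (2023) studies the resulting *regularized property* for $m$ agents, and asks whether particular regularizers or data distributions allow a more efficient formulation. We show how far this is possible for the false negative rate regularizer when agents' probabilities are drawn independently from smooth densities. For two equal groups there is a sharp transition at weight $\lambda=1/2$. Below it, the optimal decision is a pair of cutoffs and can be learned from polynomially many outcomes. Above it, for generic densities, the optimal decision treats $\Theta(m^{2/3})$ pairs from one group in the wrong order. Near the cutoff it has the statistics of a logistic lottery, and learning it takes $\exp(\Theta(m^{1/3}))$ outcomes. We also determine the remaining fairness violation, including the constant in its exponent, and the probability that each group bears the lottery.

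## 1 Introduction

Consider a lender who knows each applicant's probability of repayment, and who minimizes expected error plus a penalty on the gap between two groups' false negative rates. With a continuum of applicants, the optimal decision uses one cutoff per group. Finocchiaro [7] instead studies a finite population with deterministic treatments, and views the map from probabilities to optimal treatments as an elicited property. That paper draws the level sets for two agents and gives partial descriptions for $m$ agents. It closes by asking whether some regularizers or data distributions let the $m$-agent problem be posed more efficiently.

Independent probabilities with smooth densities would seem to be the easiest case. We show that even here the answer changes abruptly with the weight $\lambda$. For equal groups and generic densities (Definition 2), our results are as follows.

| | $\lambda<1/2$ | $\lambda>1/2$ |
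|---|---|---|
| Same-group pairs treated in the wrong order | none | $\Theta(m^{2/3})$ |
| Decisions near the cutoff | threshold rule | logistic lottery |
| Distance to the boundary of the level set | at least $m^{-3}$ | $\exp(-\Theta(m^{1/3}))$ |
| Outcomes per agent needed to learn the decision | at most $m^5$ | $\exp(\Theta(m^{1/3}))$ |

The mechanism has two parts. First, cutoffs move in discrete steps, so they leave a residual difference in false negative mass. Diophantine approximation shows that this residual has order $m^{-1/3}$. Second, under a heavy penalty it pays to remove the residual by rejecting slightly better applicants in place of slightly worse ones. Neighboring applicants are about $1/m$ apart, so this takes $N\asymp m^{2/3}$ inversions. The ways of placing them correspond to the partitions of the integer $N$, and the optimizer selects a typical one.

In §2 we set up the model. In §3 we prove Theorem 1, which describes the optimal decision for arbitrary group sizes. In §4 we prove Theorem 2, which gives matching bounds on the cost of learning it.

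### 1.1 Literature review

With atomless distributions or randomized decisions, group-wise thresholds are optimal under a constraint or penalty on a single error rate [5, 8, 14]. Within-group inversions are known to be forced by other criteria, such as predictive parity [2, 6, 17]. Ours occur for a criterion that has none in the continuum model. Agarwal et al. [1] show that the deterministic fair optimum is not robust in the worst case. Long et al. [11] study arbitrariness among fair models of similar performance. We obtain tight bounds for the unique optimum of a *typical* population, and know of no earlier result of this kind.

The closest mathematical work concerns random number partitioning [10, 13]. Borgs, Chayes, Mertens and Pittel [4] prescribe the sizes of the two parts. They find a sorted phase and a phase with exponentially small discrepancy, and a logistic profile appears in their saddle point equations. Their part sizes stay a linear distance from the phase boundary. Here the optimizer chooses the sizes and lands at the boundary, which accounts for the different exponents.

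We borrow several ideas: the reduced-cost decomposition from random knapsack problems [12], enlarging a set of subset sums with fresh random items [13], and the isolation argument [3, 15]. The logistic profile is Vershik's limit shape for partitions [16] in other coordinates.

## 2 Background

### 2.1 Regularization functions

Agent $i\in[m]$ belongs to group $s_i\in\{a,b\}$ and has a positive outcome with probability $p_i$. The groups have sizes $n_g=\nu_g m$ for fixed $\nu_g\in(0,1)$. A treatment $t\in\{0,1\}^m$ *accepts* $i$ if $t_i=1$ and *rejects* $i$ otherwise.

Let $j_g$ be the number of rejected agents in group $g$, and let $X_g(t)$ be the sum of their probabilities. We call $j=(j_a,j_b)$ the *counts* of $t$. For fixed $w_a,w_b>0$, put

$$A(t)=w_aX_a(t)-w_bX_b(t),\qquad \mathcal R(t)=|A(t)|/m .$$

Taking $w_g=1/\nu_g$ gives the false negative rate (FNR) regularizer of [7, §A.1]. Dividing each $w_g$ by its group's base rate gives the equal opportunity gap with known base rates.

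With $L$ the 0-1 loss, the objective of [7, Eq. (1)] is

$$\frac{1-\lambda}{m}\sum_i L(t_i;p_i)+\lambda\mathcal R(t),\qquad \lambda\in(0,1).$$

(The display in [7, §A.1] omits the factor $1-\lambda$, which only reparametrizes $\lambda$.) Up to a positive factor and a term independent of $t$, the objective equals

$$G(t)=\sum_{i:t_i=0}\left(p_i-\tfrac12\right)+\kappa|A(t)|,\qquad \kappa=\frac{\lambda}{2(1-\lambda)}. \tag{1}$$

The regularized property maps $p$ to $\arg\min G$. The *level set* of $t$ is the set of $p$ at which $t$ is optimal.

**Definition 1.** Group $g$ is *exposed* if $\kappa w_g>1$.

For FNR this means $\lambda>2\nu_g/(1+2\nu_g)$, which is $\lambda>1/2$ for equal groups. We assume throughout that $\kappa w_g\ne1$, and write $\kappa_g=\min\{\kappa,1/w_g\}$.

### 2.2 Random populations

The $p_i$ are independent. In group $g$ they have a positive Lipschitz density $f_g$ on $[0,1]$, with distribution function $F_g$. With $\sigma_a=1$ and $\sigma_b=-1$, define

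$$\theta_g(\mu)=\frac1{2(1+\sigma_gw_g\mu)},\qquad \phi(\mu)=\sum_g\sigma_gw_g\nu_g\int_0^{\theta_g(\mu)}xf_g(x)\,dx .$$

We assume that the limiting fair cutoffs are interior: some $\mu_0$ has $\phi(\mu_0)=0$ and $\theta_g:=\theta_g(\mu_0)\in(0,1)$ for both groups. This implies $-1/(2w_a)<\mu_0<1/(2w_b)$.

The condition $\kappa>|\mu_0|$ below says that the penalty is heavy enough to enforce these cutoffs. It is automatic when both groups are exposed.

**Definition 2.** The densities are *generic* if $\alpha=w_a\theta_a/(w_b\theta_b)$ satisfies $q^2\|q\alpha\|\to\infty$ as the integer $q\to\infty$. Here $\|\cdot\|$ is the distance to the nearest integer.

Almost every $\alpha$ qualifies, as does every quadratic irrational. For example, take FNR with equal groups, $f_a=1$, and any admissible $f_b$ equal to $1/2$ on $[0,0.7]$. Then $\theta_b=(1+\sqrt2)/4$ and $\alpha=1/\sqrt2$.

Constants $c,C>0$ may depend on $\nu,w,f,\lambda$, and $\asymp$ denotes equality up to such constants. "W.h.p." means with probability tending to one, and $O_P,\Omega_P,\Theta_P,o_P$ are orders in probability. For $t\neq t'$, the difference $G(t)-G(t')$ equals one of four nonconstant affine functions of $p$. So the optimum $t^*$ is almost surely unique. Write $G^*=G(t^*)$.

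### 2.3 Inversions

Let $x_{g,1}<\dots<x_{g,n_g}$ be the ordered probabilities of group $g$, and let $S_g(k)$ be the sum of the first $k$. We drop $g$ when it is clear. The *threshold rule* $t[j]$ rejects the lowest $j_g$ agents of each group, and we write $A_j=A(t[j])$.

A treatment with counts $j$ has *excess* $E_g=X_g-S_g(j_g)\ge0$. Its *pattern* is its pair of sets of rejected ranks. For a fixed pattern, $A$ is a fixed linear function of the order statistics.

An *inversion* is a pair from one group in which the agent with higher probability is rejected and the other is accepted. Give rank $i$ the *offset* $z=i-j_g-\frac12$. An agent is *misplaced* if it is rejected with $z>0$ or accepted with $z<0$. The two kinds are equally numerous. If there are $k$ of each, the number of inversions is

$$N=\sum_{\text{misplaced}}|z|\ \ge\ k^2 .$$

List the number of accepted agents below each rejected one. This identifies the $j_g$-sets of ranks having $N$ inversions with the partitions of $N$ into at most $j_g$ parts of size at most $n_g-j_g$. The partition function satisfies the classical bounds (see [9] for the second)

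$$P(N)\le e^{\gamma\sqrt N},\qquad P(N)\sim \frac{e^{\gamma\sqrt N}}{4\sqrt3\,N},\qquad \gamma=\pi\sqrt{2/3}. \tag{2}$$

Set $x_0=0$ and $x_{n_g+1}=1$. Let $\mathcal E$ be the event that, in both groups and for all $i<l$,

$$x_l-x_i\ge m^{-3},\qquad \big|n_g(F_g(x_l)-F_g(x_i))-(l-i)\big|\le\sqrt{l-i}\,\log^2m. \tag{3}$$

It holds w.h.p. The first condition fails with probability $O(1/m)$. The second follows from Chernoff's bound, since $F_g(x_l)-F_g(x_i)$ is distributed as the $(l-i)$-th uniform order statistic. Put $\rho_g=n_gf_g(\theta_g)\asymp m$.

**Lemma 1.**

(a) On $\mathcal E$, a treatment with $N$ inversions and excess $E$ in group $g$ has $N\le C(mE+\log^8m)$. If its misplaced agents in $g$ lie within $\Delta\le 1$ of $\theta_g$, then $\rho_gE=N+O(N^{3/4}\log^2m+\Delta N)$.

(b) Let $H$ be a fixed affine function of the order statistics, with some coefficient of absolute value at least $c$. Then $\Pr[\mathcal E,\ |H|\le\varepsilon]\le Cm^3\varepsilon$.

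(c) Fix at most $m^6$ classes of patterns, each pattern rejecting someone. W.h.p., every pattern in every class $\mathcal C$ has $|A|\ge m^{-10}/|\mathcal C|$.

*Proof.* (a) Match the two kinds of misplaced agents into $k\le\sqrt N$ pairs of ranks $i<l$. The rank differences sum to $N$ and the value differences sum to $E$. By (3) and Cauchy–Schwarz,

$$\sum_{\text{pairs}} n_g(F_g(x_l)-F_g(x_i))=N+O(N^{3/4}\log^2m).$$

The left side is at most $CmE$. Under the extra hypothesis, $\rho_gE$ is $1+O(\Delta)$ times the left side.

(b) Condition on all order statistics except an $x_i$ with such a coefficient. If $x_{i+1}-x_{i-1}\ge m^{-3}$, its conditional density is at most $Cm^3$.

(c) Apply (b) and a union bound. ∎

## 3 When the regularized property is a lottery

Call group $b$ *slack* at counts $j$ if $A_j\ge0$, and call $a$ slack otherwise. Thus the slack group has the smaller weighted false negative mass under $t[j]$. Let $\Lambda$ be the event that $t^*$ has an inversion.

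**Theorem 1.** Assume $\kappa>|\mu_0|$, and let $g$ be the slack group at the counts of $t^*$. W.h.p. the other group has no inversions, and $g$ has inversions if and only if it is exposed. On $\Lambda$, let $N$ be their number. Then:

1. $N=\Omega_P(m^{1/2})$ and $N=O_P(m)$. For generic densities, $N=\Theta_P(m^{2/3})$.
2. $\mathcal R(t^*)=\exp\big(-(\gamma+o_P(1))\sqrt N\big)$.
3. Put $\beta=\pi/\sqrt{6N}$ and $\Psi(x)=1/(1+e^{-x})$. Fix $u<v$ and a binary word of length $k$ with $r$ ones. Among offsets $z$ with $\beta z\in[u,v]$, consider the fraction at which the treatments at $z,\dots,z+k-1$ in group $g$ spell the word. This fraction is
$$\frac1{v-u}\int_u^v\Psi(x)^r(1-\Psi(x))^{k-r}\,dx+o_P(1).$$

Moreover, for generic densities, the unconditional probability that $b$ is the slack group satisfies

$$\Pr[g=b]\to\frac{\kappa_a+\mu_0}{\kappa_a+\kappa_b}\in(0,1). \tag{4}$$

Part 3 says that the deterministic optimum has the local statistics of a lottery that accepts the agent at offset $z$ independently with probability $\Psi(\beta z)$. If both groups are exposed, this happens w.h.p. If exactly one is exposed and the densities are generic, it happens with probability bounded away from zero, and only to that group. Under FNR the smaller group is exposed first. A group making up a fifth of the population is exposed above $\lambda=2/7$, and the majority only above $8/13$.

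The proof reduces the problem to choosing the counts, finds the residual $|A_j|$ they leave, and then solves a subset sum problem to remove it.

### 3.1 Reduction to counts

With $g$ the slack group at $j$ and $g'$ the other group, define

$$W(j)=S_a(j_a)+S_b(j_b)-\tfrac12(j_a+j_b)+\kappa_g|A_j| .$$

**Lemma 2.** If $g$ is not exposed, then $t[j]$ uniquely minimizes $G$ among treatments with counts $j$, and $G(t[j])=W(j)$. If $g$ is exposed, every treatment $t$ with counts $j$ has $G(t)-W(j)\asymp E_{g'}(t)+|A(t)|$.

*Proof.* By symmetry take $g=b$. Then $A(t)=A_j+w_aE_a-w_bE_b$ and

$$G(t)-W(j)=E_a+E_b+\kappa|A(t)|-\kappa_bA_j .$$

If $\kappa w_b<1$, this is at least $(1+\kappa w_a)E_a+(1-\kappa w_b)E_b$, and it vanishes at $t[j]$. If $\kappa w_b>1$, eliminating $E_b$ turns it into $(1+w_a/w_b)E_a+\kappa|A(t)|-A(t)/w_b$. ∎

### 3.2 The optimal counts

Assume $\kappa>|\mu_0|$. Choose a compact interval $J\subset(-\kappa_a,\kappa_b)$ with $\mu_0$ in its interior, on which $\frac34\theta_g\le\theta_g(\mu)<1$ for both groups. For $\mu\in J$, let

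$$D(\mu)=\min_t\Big\{\sum_{i:t_i=0}(p_i-\tfrac12)+\mu A(t)\Big\}.$$

Rejecting $i$ contributes $(p_i-\theta_{s_i}(\mu))/(2\theta_{s_i}(\mu))$. The minimum is therefore attained by the rule $t^\mu$ that rejects $i$ when $p_i\le\theta_{s_i}(\mu)$. The function $D$ is concave and piecewise linear, with slope $A(t^\mu)$.

Let $\hat\mu$ be its smallest maximizer on $J$. Write $\hat D=D(\hat\mu)$, $\hat\theta_g=\theta_g(\hat\mu)$ and $\hat\alpha=w_a\hat\theta_a/(w_b\hat\theta_b)$. Let $\hat t=t^{\hat\mu}$ have counts $\hat\jmath$, and put

$$Q(t)=\sum_{i:t_i\ne\hat t_i}\frac{|p_i-\hat\theta_{s_i}|}{2\hat\theta_{s_i}} .$$

Then $\sum_{i:t_i=0}(p_i-\frac12)=\hat D+Q(t)-\hat\mu A(t)$. By the choice of $J$,

$$G(t)-\hat D\asymp Q(t)+|A(t)|,\qquad W(j)-\hat D\asymp Q(t[j])+|A_j|. \tag{5}$$

For $d=j-\hat\jmath$, summing over the agents on which $t[j]$ and $\hat t$ differ gives

$$A_j=A(\hat t)+w_b\hat\theta_b(\hat\alpha d_a-d_b)+O(Q(t[j])). \tag{6}$$

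On $\mathcal E$, the spacing estimate (3) gives

$$Q(t[j])\le \frac{C(|d|+\log^5m)^2}{m},\qquad Q(t[j])\ge \frac{c|d|^2}{m}\ \text{ if }|d|\ge\log^5m. \tag{7}$$

Call $j$ *competitive* if $W(j)\le G^*$. By Lemma 2, the counts of $t^*$ and all minimizers of $W$ are competitive. Set $h=m^{1/3}$ for generic densities and $h=m^{1/2}$ otherwise.

**Lemma 3.** Some threshold rule has $G-\hat D=O_P(h^2/m)$. Uniformly over competitive $j$,

$$|j-\hat\jmath|=O_P(h),\quad x_{g,j_g}=\theta_g+O_P(m^{-1/2}),\quad |A_j|=O_P(h^2/m),\quad |A_j|=\Omega_P(1/h).$$

*Proof.* **Step 1: the law of $\hat\mu$.** For fixed $\mu$ in the interior of $J$, almost surely $\hat\mu\le\mu$ if and only if $A(t^\mu)\le0$. The variable $A(t^\mu)$ is a sum of $m$ independent bounded terms, with mean $m\phi(\mu)$ and variance $m\,v(\mu)^2$. Here $\phi$ and $v$ are $C^1$, with $\phi'<0$ and $v>0$. With $\Phi$ the normal distribution function, the Berry–Esseen theorem gives, uniformly in $\mu$,

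$$\Pr[\hat\mu\le\mu]=\Phi\big(-\sqrt m\,\phi(\mu)/v(\mu)\big)+O(m^{-1/2}).$$

So $\hat\mu-\mu_0=O_P(m^{-1/2})$. Since $\hat\alpha$ is a smooth function of $\hat\mu$ with nonzero derivative, $\hat\alpha-\alpha=O_P(m^{-1/2})$ and

$$\Pr[\hat\alpha\in I]\le C\sqrt m\,|I|\quad\text{for intervals with }|I|\ge1/m. \tag{8}$$

W.h.p. $\hat\mu$ is interior, and almost surely each breakpoint of $D$ involves one agent. Hence $|A(\hat t)|\le C$ w.h.p. By (5), this proves the first claim when $h=m^{1/2}$.

**Step 2: a better rule for generic densities.** Let $h=m^{1/3}$. By Dirichlet's theorem, some reduced fraction $r/q$ with $q\le h$ satisfies $|\hat\alpha-r/q|\le1/(qh)$. We claim that $q=\Omega_P(h)$.

Fix $K\ge1$ and $\delta\in(0,1)$. On the event $|\hat\alpha-\alpha|\le Km^{-1/2}$, the fraction belongs to the nonrandom set $\mathcal F$ of reduced fractions with $q\le h$ and

$$|\alpha-r/q|\le Km^{-1/2}+1/(qh).$$

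Let $q_0$ be the least denominator in $\mathcal F$. Since $\alpha$ is irrational, $q_0\to\infty$. Also

$$q_0^2\|q_0\alpha\|\le K(q_0/m^{1/6})^3+(q_0/m^{1/6})^2,$$

so genericity forces $q_0/m^{1/6}\to\infty$.

Fractions with denominators in $[R,2R)$ are at least $1/(4R^2)$ apart. For $R\le h$, the set $\mathcal F$ thus contains at most $C(1+KR^2m^{-1/2})$ of them. By (8), each approximates $\hat\alpha$ as above with probability at most $C\sqrt m/(Rh)$. Summing over $R=q_0,2q_0,4q_0,\ldots\le\delta h$ gives

$$\Pr\big[q\le\delta h,\ |\hat\alpha-\alpha|\le Km^{-1/2}\big]\le C(m^{1/6}/q_0+K\delta).$$

Taking $K$ large and then $\delta$ small proves the claim.

Since $r$ and $q$ are coprime, there are integers $0\le d_a<q$ and $d_b$ with

$$\big|A(\hat t)/(w_b\hat\theta_b)+d_ar/q-d_b\big|\le1/q .$$

Then $|d|=O(h)$, and replacing $r/q$ by $\hat\alpha$ changes the left side by at most $1/h$. By (6) and (7), the counts $j=\hat\jmath+d$ have $Q(t[j])+|A_j|=O_P(m^{-1/3})$. With (5), this proves the first claim.

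**Step 3: competitive counts.** These have $W(j)-\hat D\le G^*-\hat D=O_P(h^2/m)$. The first three estimates follow from (3), (5), (7) and Step 1.

For the last estimate, let the *pivot* be the first agent of group $a$ whose probability is at most $\theta_a/2$. It exists w.h.p. Condition on its identity and on all other probabilities. Its value $x$ then has density proportional to $f_a$ on $[0,\theta_a/2]$.

Changing $x$ fixes the breakpoints of $D$ and shifts all slopes by the same bounded amount. Each breakpoint lowers the slope by at least $c$. So $\hat\jmath$ stays within $O(1)$ of its value $j^0$ at $x=0$.

W.h.p. each group has at least $cm$ agents in $(\theta_g/2,3\theta_g/4)$, an event not involving $x$. On this event, for $|j-j^0|\le Kh$ we have $A_j=A_j^0+w_ax$. Here $A^0_j$ does not depend on $x$, and it drops by at least $c$ when $j_b$ increases by one. Thus only $O(Kh)$ of these $j$ have $|A_j|\le1$ for some $x$. Each has $|A_j|\le\delta/h$ with probability $O(\delta/h)$. The total is $O(K\delta)$, which suffices. ∎

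### 3.3 Removing the residual

With $g$ slack at $j$, let $N_j=\rho_g|A_j|/w_g$. By Lemma 1(a), this is roughly the number of inversions needed to cancel $A_j$.

**Lemma 4.** W.h.p. the following holds for all $j$ with $|x_{g,j_g}-\theta_g|\le m^{-0.4}$ and $m^{0.4}\le N_j\le m^{1.1}$. Some treatment with counts $j$ has $E_{g'}=0$ and

$$|A|\le\exp\big(-(\gamma-o(1))\sqrt{N_j}\big),$$

where the $o(1)$ is uniform in $j$.

*Proof.* **Step 1: the sums are spread out.** For $k\le n_g$ and $N'\le m^{1.1}$, let $\mathcal C(k,N')$ consist of the $k$-sets of ranks that correspond to partitions of $N'$ into at most $(N')^{3/4}$ parts of size at most $(N')^{3/4}$.

Take a nonempty such family $\mathcal C$. Count the ordered pairs of its members whose sums of order statistics differ by at most $2/|\mathcal C|$. By Lemma 1(b), this count has expectation at most $Cm^3|\mathcal C|$ on $\mathcal E$. By Markov's inequality, w.h.p. it is at most $m^6|\mathcal C|$ in all $O(m^{2.1})$ families.

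Add the indicators of the intervals of radius $1/|\mathcal C|$ around the sums. The resulting function has integral $2$, and its square has integral at most $2m^6$. By Cauchy–Schwarz, the union of the intervals has measure at least $m^{-6}$.

**Step 2: reserving fresh agents.** Fix $g$ and $j$, and write $k=j_g$. Condition on the other group and on $x_1,\dots,x_k$. This determines $N=N_j$ and whether the hypotheses hold. We need $k$ agents whose sum is close to $y=S_g(k)+N/\rho_g$. Put

$$\ell=N^{0.9}/\rho_g,\quad B=[x_k+\ell,\,x_k+2\ell],\quad N'=\lfloor N-60N^{0.9}\rfloor,\quad \mathcal C=\mathcal C(k-40,N').$$

Since $\ell\to0$, we have $B\subset[0,1]$ for large $m$. On $\mathcal E$, both $k$ and $n_g-k$ are at least $cm$, so every partition allowed in Step 1 occurs. Deleting an oversized part, and using conjugation to bound the partitions with too many parts, we get from (2)

$$|\mathcal C|\ge P(N')-2N'P\big(\lfloor N'-(N')^{3/4}\rfloor\big)=e^{(\gamma-o(1))\sqrt N}.$$

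Let $V$ be the set of reals within $1/|\mathcal C|$ of $y-\sum_{i\in U}x_i$ for some $U\in\mathcal C$. On $\mathcal E$ and the event of Step 1:

- (i) members of $\mathcal C$ use only values below $B$, and $B$ contains at least $m^{0.3}$ agents;
- (ii) $|V|\ge m^{-6}$;
- (iii) $V$ lies within $\ell$ of $40x_k+60\ell$.

Item (i) follows from (3), since the ranks used are at most $k+N^{3/4}$ and $N^{0.9}\ge m^{0.36}$. Item (ii) is Step 1. For (iii), apply Lemma 1(a) with $\Delta=O(m^{-0.4}+N^{3/4}/m)=O(m^{-0.175})$. It gives

$$\sum_{i\in U}x_i=S_g(k-40)+N'/\rho_g+o(\ell),$$

and $S_g(k)-S_g(k-40)=40x_k+o(\ell)$.

**Step 3: hitting the target.** Condition further on which agents of group $g$ lie in $B$ and on all values outside $B$. This determines whether (i)–(iii) all hold and, if so, determines $V$. Suppose they hold. The values in $B$ are independent and identically distributed, with density between $1/(2\ell)$ and $2/\ell$ on $B$.

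Let $M=\lfloor m^{0.2}\rfloor$. From these agents, form at least $m^{0.05}$ disjoint arrays with $40$ rows and $M$ columns. In one array, let $Z$ count the ways of selecting one entry per row so that the sum lies in $V$.

By (iii), the sum of a selection has density at least $c/\ell$ on $V$. So a selection succeeds with probability $\tau\ge c|V|/\ell$, and $\mathbb EZ=M^{40}\tau\to\infty$.

Selections sharing no entry are independent. Two distinct selections both succeed with probability at most $2\tau|V|/\ell\le C\tau^2$, as one sees by revealing last an entry used only by the second. At most a $40/M$ fraction of pairs share an entry. Hence

$$\Pr[Z=0]\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\frac CM\le\frac12 .$$

All arrays fail with probability at most $2^{-m^{0.05}}$. A successful selection, together with a member of $\mathcal C$, gives $k$ agents whose sum is within $1/|\mathcal C|$ of $y$. Rejecting them gives $|A|\le w_g/|\mathcal C|$. A union bound over $g$ and $j$ finishes the proof. ∎

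### 3.4 Proof of Theorem 1

Let $j^*$ be the counts of $t^*$ and put $N_0=N_{j^*}$. By Lemma 3, w.h.p. Lemma 4 applies to every competitive $j$, and

$$N_0=\Omega_P(m/h),\qquad N_0=O_P(h^2). \tag{9}$$

If $g$ is not exposed, then $t^*=t[j^*]$ by Lemma 2. If it is exposed, Lemmas 2 and 4 give

$$E_{g'}(t^*)+|A(t^*)|\le\exp\big(-(\gamma-o(1))\sqrt{N_0}\big). \tag{10}$$

On $\mathcal E$ a nonzero excess is at least $m^{-3}$, so $g'$ has no inversions. It follows that $\rho_gE_g=N_0+o(1)$, so $g$ does have inversions.

**Parts 1 and 2.** Match the misplaced agents of $t^*$ in pairs as in Lemma 1. Call a pair *long* if its values differ by more than $m^{-0.1}$. The number $k$ of long pairs is $O(N_0m^{-0.9})$, so $k\log m=o(\sqrt{N_0})$.

Undoing the long pairs leaves a pattern with $N'$ inversions and excess $E'\le E_g$. Its misplaced agents lie within $2m^{-0.1}$ of $\theta_g$. By Lemma 1(a),

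$$N'=\rho_gE'+o(N_0)\le(1+o(1))N_0 .$$

For each $(g,j,N',k)$, consider the patterns obtained by $k$ swaps from a pattern with counts $j$ and $N'$ inversions, all in $g$. This class has at most $P(N')m^{2k}$ members. Lemma 1(c) and (2) give

$$|A(t^*)|\ge\exp\big(-\gamma\sqrt{N'}-o(\sqrt{N_0})\big). \tag{11}$$

Comparing with (10) yields $N'=(1+o(1))N_0$, and hence $E_g-E'=o(N_0/m)$. By (3), the long pairs contribute $O(m(E_g-E'))=o(N_0)$ inversions. So $N=(1+o(1))N_0$. Part 1 now follows from (9), and part 2 from (10) and (11).

**Part 3.** Fix $g$, $j$ and $N$, with $cm\le j_g\le n_g-cm$ and $m^{0.4}\le N\le m^{1.1}$. The optimum satisfies these bounds w.h.p. on $\Lambda$. Consider the lottery that accepts offset $z$ independently with probability $\Psi(\beta z)$. It gives each $j_g$-set of ranks with $N$ inversions the probability

$$e^{-\beta N}\prod_z(1+e^{-\beta|z|})^{-1}\ \ge\ \exp\Big(-\beta N-\frac{\pi^2}{6\beta}\Big)=e^{-\gamma\sqrt N}.$$

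The inequality holds because $\log(1+e^{-\beta z})$ is convex. Its sum over $z=\frac12,\frac32,\dots$ is therefore at most its integral over $(0,\infty)$, which is $\pi^2/(12\beta)$.

Under the lottery, the mean of the fraction in part 3 tends to the stated integral. The fraction depends on $O(\sqrt N)$ coins, each of which changes it by $O(1/\sqrt N)$. By the bounded differences inequality, it misses the integral by more than a fixed $\varepsilon$ with probability at most $2e^{-c'\sqrt N}$. Here $c'>0$ depends on $\varepsilon$, $u$, $v$ and the word.

So at most $2e^{(\gamma-c')\sqrt N}$ of the sets with $N$ inversions miss by this much. By Lemma 1(c), w.h.p. all corresponding patterns, for all $(g,j,N)$, have $|A|\ge\frac12m^{-10}e^{-(\gamma-c')\sqrt N}$. By part 2, $t^*$ is not among them.

**The limit (4).** Assume the densities are generic, and let $j^W$ minimize $W$. Regard $\psi=\min W-\hat D$ as a function of the pivot's value $x$, with all other probabilities fixed. It is $C$-Lipschitz, and $0\le\psi(x)\le G^*-\hat D\to0$ in probability.

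The conditional density of $x$ is Lipschitz and bounded below. The lower bound implies $\sup_x\psi\to0$ in probability. Integration by parts and bounded convergence then give $\mathbb E\psi'(x)\to0$.

At almost every $x$, the derivative of $\hat D$ is $1+w_a\hat\mu$. W.h.p. $t[j^W]$ rejects the pivot and $A_{j^W}\neq0$. The derivative of $\min W$ is then $1+w_a\kappa_b$ if $b$ is slack at $j^W$, and $1-w_a\kappa_a$ otherwise. Writing $\tau$ for the probability that $b$ is slack at $j^W$, we get

$$\tau(\kappa_b-\mu_0)-(1-\tau)(\kappa_a+\mu_0)\to0 .$$

This is (4) for $j^W$.

It remains to compare $j^W$ with $j^*$. By Lemmas 2 and 4, w.h.p. $0\le W(j^*)-W(j^W)\le e^{-m^{0.2}}$. If their slack groups differ, this difference is one of $O(m^4)$ fixed affine functions in which $x_{a,1}$ has coefficient $\pm w_a(\kappa_a+\kappa_b)$. By Lemma 1(b), the probability of this tends to zero. ∎

## 4 (Non)learnability of the regularized property

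In practice the $p_i$ must be estimated. A *learner* knows the densities, observes $T$ independent Bernoulli($p_i$) outcomes for each agent, and outputs a treatment $\tilde t$. The *plug-in* learner minimizes $G$ at the empirical means.

**Theorem 2.**

1. If neither group is exposed, then for every $p$ the optimal treatments have no inversions. The plug-in learner with $T=m^5$ outputs $t^*$ w.h.p.

Now assume $\kappa>|\mu_0|$ and fix $\delta>0$. There are $c_\delta,C_\delta>0$ such that the following hold for large $m$. The lower bounds apply even to learners who are told the true ranking within each group.

2. For generic densities and $T\ge\exp(C_\delta m^{1/3})$, the plug-in learner outputs $t^*$ with probability at least $1-\delta$.
3. For generic densities and $T\le\exp(c_\delta m^{1/3})$, every learner disagrees with $t^*$ on more than $c_\delta m^{1/3}$ agents with probability at least $\Pr[\Lambda]-\delta$.
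4. Without genericity, if $T\le\exp(c_\delta m^{1/4})$, every learner has $\tilde t\ne t^*$ with probability at least $\Pr[\Lambda]-\delta$.

*Proof.* By Hoeffding's inequality, w.h.p. all empirical means are within $\sqrt{\log m/T}$ of the truth. Each $G(t)$ is $Cm$-Lipschitz in the sup norm. So for parts 1 and 2 it suffices to bound from below the gap between the best and second-best values of $G$.

**Part 1.** At fixed counts, $G$ increases in each $X_g$ at rate at least $1-\kappa w_g>0$. This rules out inversions. For the same reason,

$$H_i=\min_{t:t_i=0}G(t)-\min_{t:t_i=1}G(t)$$

increases in $p_i$ at rate at least $c$. Hence $\Pr[|H_i|\le\varepsilon]\le C\varepsilon$. The gap equals $\min_i|H_i|$, which is at least $m^{-1.1}$ w.h.p.

**Part 2.** A treatment with counts $j$ has $Q(t)=Q(t[j])+\sum_gE_g/(2\hat\theta_g)$. By (5), Lemma 3 and Lemma 1(a), there is a $K$ such that, with probability at least $1-\delta/2$, every $t$ with $G(t)\le G^*+m^{-1/3}$ has at most $Km^{2/3}$ inversions in each group.

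There are at most $m^6\exp(2\gamma\sqrt K\,m^{1/3})$ such patterns. For two distinct ones, $G(t)-G(t')$ equals one of four fixed affine functions. Each has a coefficient of absolute value at least $|1-\kappa w_g|$ at a rank where the patterns differ. By Lemma 1(b), w.h.p. all these differences exceed $\exp(-5\gamma\sqrt K\,m^{1/3})$ in absolute value.

**Part 3.** By Theorem 1, there is a $K$ such that, outside an event of probability $\delta/2$, on $\Lambda$ the optimum has at most $Km^{2/3}$ inversions and

$$|A(t^*)|\le e^{-m^{1/3}/K}. \tag{12}$$

Write $c=c_\delta<1$ and $\eta=1/\lceil e^{2cm^{1/3}}\rceil$. Let $\bar p$ be $p$ rounded down to multiples of $\eta$. Outcomes drawn from $p$ and from $\bar p$ can be coupled to agree except with probability $mT\eta\to0$. On $\mathcal E$, the two vectors give the same ranking in each group. We may therefore assume that $\tilde t$ is a function of $\bar p$ and independent randomness.

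Let $\mathcal K$ be the set of treatments within Hamming distance $cm^{1/3}$ of $\tilde t$ that have between $1$ and $Km^{2/3}$ inversions under the ranking by $\bar p$. Two members with the same counts differ on a set of at most $2cm^{1/3}$ agents. Each of these agents is misplaced in one of the two, so their absolute offsets sum to at most $2Km^{2/3}$. With $u=c^2$ and $\beta=cm^{-1/3}$, the number of such sets is at most

$$u^{-2cm^{1/3}}e^{2K\beta m^{2/3}}\prod_{\text{agents}}(1+ue^{-\beta|z|}).$$

The product is at most $e^{4u/\beta}$. Summing over the counts,

$$|\mathcal K|\le m^2\exp\big((4c\log(1/c)+2Kc+4c)\,m^{1/3}\big).$$

Given $\bar p$ and the learner's randomness, $\mathcal K$ is fixed and the $p_i$ are independent with densities at most $C/\eta$. Each member of $\mathcal K$ rejects someone, so it satisfies (12) with probability at most $Ce^{-m^{1/3}/K}/\eta$. For small enough $c$, w.h.p. no member does. This proves part 3.

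**Part 4.** Theorem 1 gives (12) with $m^{1/4}$ in place of $m^{1/3}$. Repeat the argument with that replacement, taking $\mathcal K=\{\tilde t\}$ if $\tilde t$ rejects someone and $\mathcal K=\emptyset$ otherwise. ∎

We can now describe the level sets of [7] around a typical large population.

**Corollary 1.** Take the FNR regularizer with equal groups and generic densities. Let $\varrho$ be the sup-norm distance from $p$ to the complement of the level set of $t^*$ in $[0,1]^m$. If $\lambda<1/2$, then $\varrho\ge m^{-3}$ w.h.p. If $\lambda>1/2$, then $\varrho=\exp(-\Theta_P(m^{1/3}))$.

*Proof.* The lower bounds follow from the gap estimates in parts 1 and 2. For $\lambda>1/2$ we have $\Pr[\Lambda]\to1$, and the proof of part 3 applies to every randomized function of $\bar p$. Apply it to the optimum at a uniformly random point of the grid cell of $\bar p$. If $\varrho>\eta$, this optimum is almost surely $t^*$. Hence $\Pr[\varrho>\eta]\le\delta+o(1)$. ∎

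The argument for part 1 also covers the demographic parity regularizer at every $\lambda<1$, since that regularizer depends only on the counts. So demographic parity and FNR, which both change the elicited property in the sense of [7], differ superpolynomially in the cost of learning the changed property.

## 5 Discussion and Conclusion

For the FNR regularizer with equal groups, the efficient formulation sought in [7] exists for $\lambda<1/2$, where one sorts each group and searches over two cutoffs. For $\lambda>1/2$, even the true ranking together with polynomially many outcomes does not determine the optimum of a typical population. The decisions near the cutoff then depend on distant digits of other agents' probabilities.

**Limitations and considerations.** These results concern the exact minimizer, which is what a regularized property records. They do not obstruct approximate minimization. By Lemma 3, a threshold rule is within $O_P(m^{-4/3})$ of the optimal objective value for generic densities, and within $O_P(1/m)$ in general. The optimum therefore gives up within-group order for a very small gain, which is a reason to impose that order explicitly. Our bounds are asymptotic, and they assume two groups, fixed weights $w_g$ and interior cutoffs.

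**Future work.** Without genericity, we place the number of inversions only between $m^{1/2}$ and $m$. This case includes FNR with equal, identically distributed groups. The false positive rate and expected equality of opportunity regularizers of [7] have normalizations that depend on $t$ or $p$, and our proofs do not cover them. It also remains open how the exponent $1/3$ changes with more groups.
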